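\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tth}{\tilde\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KLUCB}{\texttt{KL-ucb}}
\newcommand{\KLUCBp}{\texttt{KL-ucb+}}

\begin{document}
\begin{center}
{\Large\bf Sharp Boundary Crossing Probabilities for General Exponential Families}
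\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Take $n$ observations with mean $\mu^\star$ from an exponential family of dimension $K$, and let
$\cK$ be the Kullback--Leibler distance from the fitted distribution to those with mean above
$\mu^\star-\epsilon$. The analysis of \KLUCB\ and \KLUCBp\ rests on the probability that $n\cK$
exceeds $f(t)$, or $f(t/n)$, for some $n\le t$, where $f(x)=\log x+\xi\log\log x$. \citet{M17} gave
upper bounds of order $t^{-1+o(1)}$ that carry a factor $(\log t)^{K/2}$. For a bounded parameter
set, we determine this probability up to constant factors, in finite time and for general
boundaries. For fixed $\epsilon$ it is $t^{-\kappa+o(1)}$ with an explicit $\kappa>1$, whatever the
value of $\xi$. Unless the true parameter is a critical point of the mean, the estimate is uniform
in $\epsilon$ and the power $K/2$ is replaced by $1/2$. For small gaps we also find the exact
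asymptotic constant, which does not involve $K$. Finally, we give an explicit upper bound that
allows unbounded parameter sets.

\section{Setup and notations}\label{sec:setup}

Let $\nu_\theta(dx)=\exp(\ip{\theta}{F(x)}-\psi(\theta))\nu_0(dx)$ be an exponential family on the
real line, with $F$ valued in $\R^K$ and domain $\Theta_D=\{\psi<\infty\}$. For $\theta$ interior to
$\Theta_D$ we write $y_\theta=\nabla\psi(\theta)$ and
\[
\cB(\theta,h)=\mathrm{KL}(\nu_\theta,\nu_h)=\psi(h)-\psi(\theta)-\ip{h-\theta}{y_\theta}.
\]
The arms of a bandit have parameters in a model $\cM\subset\Theta_D$, on which the mean $\mu(\theta)$
of $\nu_\theta$ is finite. The optimal arm has parameter $\theta^\star$, mean $\mu^\star$ and i.i.d.\
rewards $X_1,X_2,\dots$ We write $B(z,r)$ for the closed Euclidean ball. The following holds
throughout.

\begin{assumption}\label{ass}
A closed convex set $U\subset\cM$ lies in the interior of $\Theta_D$ and contains
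$B(\theta^\star,\rho)$ for some $\rho>0$. On $U$, the eigenvalues of $\nabla^2\psi$ lie in
$[v,V]\subset(0,\infty)$.
\end{assumption}

This covers the setting of \citet{M17}, with $U$ the closure of the convex set called $\Theta_\rho$
there.

\paragraph{Empirical parameters} Let $S_n=\sum_{k\le n}F(X_k)$. We denote by $\hat\theta_n$ the
solution of $y_\theta=S_n/n$, when there is one. We denote by $\tth_n$ the maximizer of the
likelihood over $U$. By strong concavity $\tth_n$ always exists and is unique. It equals
$\hat\theta_n$ when $\hat\theta_n\in U$, and also when $\tth_n$ lies in the interior $\mathring U$.

\section{The boundary crossing term of \KLUCB\ and \KLUCBp}\label{sec:klucb}

For $\epsilon>0$ and $\theta\in U$, put
\[
H=\{h\in\cM:\mu(h)>\mu^\star-\epsilon\},\qquad \cK(\theta)=\inf_{h\in H}\cB(\theta,h),\qquad
I(\theta)=\cB(\theta,\theta^\star).
\]
Since $\theta^\star\in H$, we have $\cK\le I$. We leave aside the trivial case where $\cK$ vanishes
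on $U$.

\begin{definition}[Crossing probabilities]
For a positive function $b$ and $t\in\mathbb N\cup\{\infty\}$, let
\[
P_t=\bP_{\theta^\star}\{\exists n\le t:\hat\theta_n\in\mathring U,\ n\cK(\hat\theta_n)\ge b(n)\},
\qquad
\tP_t=\bP_{\theta^\star}\{\exists n\le t: n\cK(\tth_n)\ge b(n)\}.
\]
\end{definition}

The index of the optimal arm falls below $\mu^\star-\epsilon$ at round $t$ only if such a crossing
occurs, with $b(n)=f(t)$ for \KLUCB\ and $b(n)=f(t/n)$ for \KLUCBp. The sum of these probabilities
over $t$ therefore enters the regret bound \citep[Lemma~3]{M17}. The main theorem of \citet{M17}
bounds $P_t$. The larger quantity $\tP_t$ has no side condition on the estimator, and is the one
needed by a strategy that projects on $U$. We prove all upper bounds for $\tP_t$ and all lower
bounds for $P_t$.

\paragraph{Overview of the results} Suppose that $U$ is bounded. Let $N(\theta)$ solve
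$N\cK(\theta)=b(N)$. This is the time at which the boundary would be reached if the estimator stayed
at $\theta$.

\medskip\noindent\textbf{Theorem (informal).} \emph{Up to constant factors,}
\[
P_t\asymp\tP_t\asymp\min\Big\{1,\int_{U\cap\{\cK>0\}}N(\theta)^{K/2}e^{-N(\theta)I(\theta)}\,d\theta\Big\}.
\]
\emph{If $\nabla\mu(\theta^\star)\ne0$ and $b(n)=f(t/n)$, this is of order
$(t\epsilon^2)^{-1-\Theta(\epsilon)}\log(t\epsilon^2)^{-1/2-\xi}$, in every dimension.}

\medskip
Section~\ref{sec:expo} collects tools and Section~\ref{sec:results} gives the precise statements.
Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two general theorems.
Section~\ref{sec:tuning} treats logarithmic boundaries.

\section{Exponential families: geometry and local estimates}\label{sec:expo}

Replacing $\nu_0$ by $\nu_{\theta^\star}$ and $F$ by $F-y_{\theta^\star}$, we assume from now on that
$\theta^\star=0$, $y_0=0$ and $\psi\ge\psi(0)=0$. Let $\ell_h(y)=\ip hy-\psi(h)$. Then
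$\Lambda_n(h)=n\ell_h(S_n/n)$ is the log-likelihood ratio of $\bP_h$ to $\bP_0$, and
\begin{equation}\label{eq:id}
\ell_h(y_\theta)=I(\theta)-\cB(\theta,h),\qquad
\Lambda_n(\theta)-\Lambda_n(h)=n\cB(\theta,h)+\ip{\theta-h}{S_n-ny_\theta}.
\end{equation}
For $\theta,h\in U$ we use freely that
\begin{equation}\label{eq:taylor}
\tfrac v2|\theta-h|^2\le\cB(\theta,h)\le\tfrac V2|\theta-h|^2,\qquad
v|\theta-h|\le|y_\theta-y_h|\le V|\theta-h|,\qquad \cB(\theta,h)\le\tfrac1v|y_\theta-y_h|^2 .
\end{equation}
The last bound comes from $\cB(\theta,h)+\cB(h,\theta)=\ip{\theta-h}{y_\theta-y_h}$.

\begin{lemma}[Projection]\label{lem:proj}
Let $Z_n=S_n-ny_{\tth_n}$. For every $h\in\Theta_D$,
\[
\Lambda_n(h)=nI(\tth_n)-n\cB(\tth_n,h)+\ip h{Z_n}\qquad\text{and}\qquad
\ip h{Z_n}\ge(\rho-|h-\tth_n|)\,|Z_n|.
\]
\end{lemma}
\begin{proof}
The identity follows from \eqref{eq:id}. Optimality gives $\ip{h'-\tth_n}{Z_n}\le0$ for all $h'\in U$.
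Maximizing over $h'\in B(0,\rho)$ yields $\ip{\tth_n}{Z_n}\ge\rho|Z_n|$, and the inequality follows.
\end{proof}

\subsection{The gap between the two divergences}

Let $G=I-\cK$. By \eqref{eq:id}, $G(\theta)=\sup_{h\in H}\ell_h(y_\theta)\ge0$. Define
\[
r_\epsilon=\inf\{|\theta|:\theta\in U,\ \cK(\theta)>0\},\qquad d=r_\epsilon\sqrt{v/2},\qquad
D=\sup_U\cK .
\]
The function $\mu$ is smooth on $\mathring U$, so $r_\epsilon>0$.

We call $\theta^\star$ \emph{regular} if $\nabla\mu(\theta^\star)\neq0$. Since
$\nabla\mu=\mathrm{Cov}(X,F(X))$, every point of $\mathring U$ is regular when some linear
combination of the coordinates of $F$ is strictly increasing. This is the case for the Gaussian,
Gamma, Beta and multinomial families. In the regular case let $\be=\nabla\mu(0)/|\nabla\mu(0)|$. By
Taylor's formula we may fix $\zeta>0$, independent of $\epsilon$, such that
\[
B(\zeta\be,\zeta)\subset U\cap\{\mu\ge\mu^\star\}\subset H .
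\]
In the other case let $\be$ be any unit vector and $\zeta=0$. We decompose vectors as $y=-s\be+w$
with $w\perp\be$.

\begin{lemma}[Gap]\label{lem:gap}
Let $\theta\in U$ and $y_\theta=-s\be+w$.
\begin{enumerate}
\item[(a)] If $\cK(\theta)>0$, then $G(\theta)\ge d^2+2d\sqrt{\cK(\theta)}$.
\item[(b)] In the regular case, $G(\theta)\ge|w|^2/\big(2(V+|y_\theta|/\zeta)\big)$.
\item[(c)] In the regular case there are $s_0,C>0$, independent of $\epsilon$, such that
$B(0,2s_0)\subset\nabla\psi(\mathring U)$ and $G(\theta)\le C(\epsilon s+|w|^2)$ whenever
$|w|\le s\le s_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $0<r<r_\epsilon\le|\theta|$ and $h=r\theta/|\theta|$. Then $\cK(h)=0$. The convex function
$\cB(h,\cdot)$ has a strict minimum at $h$, so $h$ is a limit of points of $H$. Hence
$\cK(\theta)\le\cB(\theta,h)$. Let $\phi(u)=\psi(u\theta/|\theta|)$ and
$g(u)=\phi'(u)-\phi'(r)$, so that $g(u)\ge v(u-r)$ on $[r,|\theta|]$. Then
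\[
\cB(\theta,h)=\int_r^{|\theta|}(u-r)\phi''(u)\,du\le\frac{g(|\theta|)^2}{2v},\qquad
I(\theta)-\cB(\theta,h)=\int_0^ru\phi''(u)\,du+r\,g(|\theta|).
\]
Thus $G(\theta)\ge vr^2/2+r\sqrt{2v\cK(\theta)}$. Let $r\uparrow r_\epsilon$.

(b) Assume $w\ne0$. For $\alpha\in[0,\pi]$ the point
$h=\zeta\big((1-\cos\alpha)\be+\sin\alpha\,w/|w|\big)$ lies in $B(\zeta\be,\zeta)$, and
$\psi(h)\le V|h|^2/2=V\zeta^2(1-\cos\alpha)$. With $a=V\zeta+|s|$ this gives
$\ell_h(y_\theta)\ge\zeta(a\cos\alpha+|w|\sin\alpha-a)$. The maximum over $\alpha$ is
$\zeta|w|^2/(\sqrt{a^2+|w|^2}+a)$. Each term of the denominator is at most $V\zeta+|y_\theta|$.

(c) The inclusion holds for small $s_0$ by the inverse function theorem. By convexity,
$\psi(h)\ge v\rho|h|/4$ when $|h|\ge\rho/2$. For small $s_0$ such $h$ have $\ell_h(y_\theta)<0$ and
do not matter in the supremum. If $h\in H$ and $|h|\le\rho/2$, Taylor's formula gives
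$-\ip\be h\le C(\epsilon+|h|^2)$. Hence, when $Cs_0\le v/4$,
\[
\ell_h(y_\theta)\le Cs(\epsilon+|h|^2)+|w||h|-v|h|^2/2\le Cs\epsilon+|w|^2/v.\qedhere
\]
\end{proof}

\subsection{Bounded parameter sets}

Here $U$ is compact and $R=\max_U|\theta|$. The constants depend only on the family, on $U$ and on
$\theta^\star$.

\begin{lemma}[Regularity]\label{lem:reg}
(a) The function $\sqrt\cK$ is $C$-Lipschitz on $U$.
(b) For $\theta\in U$ and $0<r\le R$, each of the sets $\mathring U\cap B(\theta,r)$ and
$\nabla\psi(\mathring U)\cap B(y_\theta,r)$ contains a ball of radius $cr$.
\end{lemma}
\begin{proof}
(a) The Hessian is uniformly positive near $U$. By convexity,
$\cB(\theta,h)\ge c\min(|h-\theta|^2,|h-\theta|)$ for all $\theta\in U$ and $h\in\Theta_D$. In the
infimum defining $\cK(\theta)$ we may assume $\cB(\theta,h)\le\max_UI$, and then
$|h-\theta|\le C\sqrt{\cB(\theta,h)}$. For $\theta'\in U$ we get
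\[
\cK(\theta')\le\cB(\theta',h)=\cB(\theta,h)+\cB(\theta',\theta)+\ip{\theta-h}{y_{\theta'}-y_\theta}
\le\big(\sqrt{\cB(\theta,h)}+C|\theta-\theta'|\big)^2 .
\]
Take the infimum over $h$.

(b) With $\lambda=r/(2R)$, convexity gives $B((1-\lambda)\theta,\lambda\rho)\subset U\cap B(\theta,r)$.
Next, suppose $B(\theta_0,a)\subset U$ and $|y-y_{\theta_0}|<va/2$. Then $h\mapsto\ell_h(y)$ is smaller
on the boundary of $B(\theta_0,a)$ than at its center, so $y=y_h$ for an interior point $h$.
Together with \eqref{eq:taylor}, this gives the second claim.
\end{proof}

The next lemma is a form of the local limit theorem \citep[cf.][]{St67}. It needs no lattice or
non-lattice condition. A proof is in Appendix~\ref{app}.

\begin{lemma}[Local estimates]\label{lem:local}
There is $a_0\ge1$ such that, for all $\theta\in U$, $n\ge1$, $z\in\R^K$ and $a\ge a_0$, the
probability $\bP_\theta\{S_n-ny_\theta\in B(z,a)\}$ is at most $C(a/\sqrt n)^K$. It is at least
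$c(a/\sqrt n)^K$ if $|z|+a\le\sqrt n$.
\end{lemma}

\section{Sharp boundary crossing in dimension $K$}\label{sec:results}

\subsection{Earlier work on boundary crossing probabilities}

\citet{C13} treated canonical one-dimensional families and finitely supported laws. \citet{L88}
obtained asymptotic bounds in dimension $K$ for crossings inside a cone. \citet[Theorem~3]{M17}
removed the cone and made the bound non-asymptotic. For $b(n)=f(t/n)$, under monotonicity conditions
on $f$ and for a geometric grid $(n_i)$, that theorem reads
\begin{equation}\label{eq:M}
P_t\le C\sum_i f_i^{K/2}\exp\Big(-f_i-\alpha^2\rho_\epsilon^2n_i-\chi\rho_\epsilon\sqrt{n_if(t/n_i)}\Big),
\qquad f_i=f\Big(\frac t{n_{i+1}-1}\Big).
\end{equation}
Here $\alpha^2<v/2$, $\chi<\sqrt{2v^2/V}$, and $C$ involves a cone-covering number. The quantity
$\rho_\epsilon$ is the distance between the level sets $\{\mu=\mu^\star\}$ and
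$\{\mu=\mu^\star-\epsilon\}$, so $\rho_\epsilon\le r_\epsilon$. For the logarithmic $f$, the
resulting rate is $t^{-1}(\log t)^{K/2-\xi}e^{-c\sqrt{\log t}}$ for \KLUCB. For \KLUCBp\ it is at best
$t^{-1}(\log t)^{K/2-1-\xi}$, and $K/2-1$ is suggested there as a critical value of $\xi$.

\paragraph{Discussion} Later inequalities for general families measure the deviation of the whole
parameter. They cost $\frac K2\log n$ in the exponent uniformly in time \citep{CSMG23}, and
$\frac{K-1}2\log n$ at a fixed time \citep{GHB24}.

In sequential testing, \citet{W78}, \citet{La83} and \citet{CL00,CL03} found asymptotic
approximations of crossing probabilities for a fixed smooth statistic. It is known from these works
that the polynomial factor reflects the number of constraints rather than the dimension. Our
estimates hold in finite time, need no smoothness of $\cK$, and are uniform as the gap closes.

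The gap between $I$ and $\cK$ was used by \citet{H19} to show that $\xi=0$ suffices for Bernoulli
\KLUCBp. The infimum of $I/\cK$ appears as the tail exponent of the regret in \citet{FG24} and
\citet{PA26}. Some control of the estimator such as Assumption~\ref{ass} is needed, since plain
\KLUCB\ has polynomial regret for Gaussian rewards of unrestricted variance \citep{CHK18}.

\subsection{Main results}

The first theorem strengthens \eqref{eq:M}. The set $U$ may be unbounded and the boundary is
arbitrary.

\begin{theorem}[Explicit upper bound]\label{thm:explicit}
Let $b$ be positive, $t\le\infty$ and $p\in(0,1)$. For $i\geq0$ let
$T_i=\{n\le t:2^i\le n<2^{i+1},\ b(n)\le nD\}$. If $T_i\neq\emptyset$, put (with $1/0=\infty$)
\[
x_i=\min_{n\in T_i}\Big\{b(n)+p\big(nd^2+2d\sqrt{nb(n)}\big)\Big\},\qquad
\omega_i=\min\bigg\{1+x_i,\ \frac1{1-p}\Big(1+\frac1\zeta\sqrt{\frac{2(1+x_i)}{v\,2^i}}\Big)\bigg\}.
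\]
Then, with $q=\max\{1,1/(v\rho^2)\}$,
\[
\tP_t\le e^3K!\,\Big(\frac{6V\sqrt{Kq}}v\Big)^K\sum_{i:\,T_i\ne\emptyset}
(1+x_i)^{1/2}\,\omega_i^{(K-1)/2}\,e^{-x_i}.
\]
\end{theorem}

\begin{remark}\label{rem:omega}
For $p$ near $1$, the coefficients $pd^2=pr_\epsilon^2v/2$ and $2pd=pr_\epsilon\sqrt{2v}$ exceed those
in \eqref{eq:M}. The sum omits the times at which a crossing is impossible. If $U$ is bounded then
$1+x_i\le C2^i$. In the regular case $\omega_i$ is then bounded, and the power $K/2$ becomes $1/2$.
\end{remark}

For the two-sided estimate, call $b:(0,\infty)\to[1,\infty)$ \emph{admissible} if $b(n)$ is
non-increasing and $nb(n)$ is non-decreasing. Such a $b$ is continuous, and for $u>0$ the equation
$nu=b(n)$ has a unique solution $n=\sn(u)$. The two monotonicity properties give
\begin{equation}\label{eq:n}
\sqrt{u'/u}\le\sn(u)/\sn(u')\le u'/u\qquad(0<u\le u').
\end{equation}
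For compact $U$, call $\gamma\in(0,1]$ a \emph{thickness constant} if for every $r\in[r_\epsilon,R]$
some $\theta\in U$ satisfies $|\theta|\le r/\gamma$ and $\cK(\theta)\ge\gamma r^2$. One always
exists, for instance $\min\{r_\epsilon/R,D/R^2\}$. In the regular case a single $\gamma$ serves for
all small $\epsilon$ (Section~\ref{sub:uniform}).

\begin{theorem}[Exact order]\label{thm:main}
Let $U$ be compact, $b$ admissible and $\gamma$ a thickness constant. Put
\[
N(\theta)=\sn(\cK(\theta)),\qquad J=\int_{U\cap\{\cK>0\}}N(\theta)^{K/2}e^{-N(\theta)I(\theta)}\,d\theta .
\]
There are $c,C>0$, depending only on the family, $U$, $\theta^\star$ and $\gamma$, such that
\[
\tP_\infty\le CJ,\qquad\text{and}\qquad P_t\ge c\min\{1,J\}\quad\text{whenever }\ t\,r_\epsilon^2\ge C\,b(t).
\]
\end{theorem}

\begin{remark}
The proof uses nothing about $H$ except that $\theta^\star\in H$ and $r_\epsilon>0$. The theorem thus
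applies to the likelihood ratio statistic of any such null hypothesis. We do not compute $c$ and $C$.
\end{remark}

Now fix any $\xi\in\R$ and let $f(x)=\log x+\xi\log\log x$ for $x\ge x_\xi$. Here $x_\xi\geq e$ is so
large that, on this range, $f\ge1$, $f$ increases and $f(x)/x$ decreases. Set $f(x)=f(x_\xi)$ for
$x<x_\xi$. Then $b\equiv f(t)$ and $b=f(t/\cdot)$ are both admissible. Any other positive values on
$[1,x_\xi]$ change the probabilities by at most $Ce^{-ctr_\epsilon^2}$, by \eqref{eq:ij} below applied
to the blocks that meet $[t/x_\xi,t]$.

\begin{corollary}[Fixed gap]\label{cor:fixed}
Let $U$ be compact and $\epsilon$ fixed. Then
\[
\kappa:=\min_{U\cap\{\cK>0\}}I/\cK\ \ge\ (1+d/\sqrt D)^2>1 .
\]
Let $x=f(t)$ if $b\equiv f(t)$, and $x=f(t)-\log\log t$ if $b=f(t/\cdot)$. For all large $t$,
\[
P_t\asymp\tP_t\asymp x^{K/2}\int_{U\cap\{\cK>0\}}e^{-xI(\theta)/\cK(\theta)}\,d\theta .
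\]
This lies between $cx^{-K/2}e^{-\kappa x}$ and $Cx^{K/2}e^{-\kappa x}$. In particular
$\tP_t=t^{-\kappa+o(1)}$ is summable for every $\xi$ and every $K$.
\end{corollary}

\begin{corollary}[Uniformly in the gap]\label{cor:uniform}
Let $U$ be compact and $\theta^\star$ regular. There are $\epsilon_0,c,C>0$ such that the following
hold for all $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] Let $b\equiv x\ge C$ and $t\epsilon^2\ge Cx$. With
$\Phi=\sqrt x\,e^{-x}\log\big(2+\frac1{\epsilon x}\big)$,
\[
c\min\{1,\Phi e^{-C\epsilon x}\}\le P_t\le\tP_t\le C\,\Phi e^{-c\epsilon x}.
\]
\item[(b)] Let $b=f(t/\cdot)$ and $t\epsilon^2\ge C$. With $L=\log(t\epsilon^2)$,
\[
c\,\frac{L^{-1/2-\xi}}{(t\epsilon^2)^{1+C\epsilon}}\le P_t\le\tP_t\le
C\,\frac{L^{-1/2-\xi}}{(t\epsilon^2)^{1+c\epsilon}} .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Sum (b) over $t$, bounding the first $C\epsilon^{-2}$ terms by $1$. This gives
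$\sum_t\tP_t\asymp\epsilon^{-2}\int_1^\infty L^{-1/2-\xi}e^{-\epsilon L}dL$, and the same for $P_t$.
The order is $\epsilon^{-2}$ if $\xi>1/2$, $\epsilon^{-2}\log(1/\epsilon)$ if $\xi=1/2$, and
$\epsilon^{\xi-5/2}$ if $\xi<1/2$. The only transition of this sum is thus at $\xi=1/2$, in every
dimension. At a critical point of $\mu$ the power $K/2$ can be the true one
(Remark~\ref{rem:critical}).
\end{remark}

\begin{theorem}[Exact constant]\label{thm:constant}
Let $U$ be compact, $\theta^\star$ regular and $b=f(t/\cdot)$. Put
$\sigma^2=\nabla\mu(\theta^\star)^\top\nabla^2\psi(\theta^\star)^{-1}\nabla\mu(\theta^\star)$. If
$L=\log(t\epsilon^2)\to\infty$ and $\epsilon L\log L\to0$, then
\[
P_t\sim\tP_t\sim\frac{\sigma^2}{2\sqrt\pi}\,\frac{L^{-1/2-\xi}}{t\epsilon^2}.
\]
\end{theorem}

This is the value that the tangent approximation \citep{Le86} predicts for a one-dimensional
Brownian motion of variance $\sigma^2$.

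\paragraph{About the proofs} Theorem~\ref{thm:explicit} keeps the peeling of \citet{L88} and
\citet{M17}. It replaces their cones by a union bound over half-spaces, as in \citet{K84}. The gain
comes from Lemma~\ref{lem:gap}(b), which confines the likely crossings to a tube around the normal
line. For Theorem~\ref{thm:main} we count the parameters $\theta$ for which the walk passes within
$1/|\theta|$ of the point $N(\theta)y_\theta$ at about time $N(\theta)$. At that scale the likelihood
ratio varies by a bounded factor. A first moment gives the upper bound, and the classical second
moment method gives the lower bound. Theorem~\ref{thm:constant} uses the mixture method of
\citet{RS70} and \citet{LS77}, with a mixing measure on the normal line.

\section{The explicit bound: proof of Theorem~\ref{thm:explicit}}\label{sec:proof1}

\paragraph{Peeling and localization} A crossing at time $n$ forces $b(n)\le nD$, so $n\in T_i$ for
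some $i$. Put $m=2^i$ and $y_{\tth_n}=-s\be+w$. By Lemma~\ref{lem:gap}(a),
\[
nI(\tth_n)\ge b(n)+nG(\tth_n)\ge x_i+(1-p)\,nG(\tth_n).
\]
Say that the crossing has \emph{type} $(i,j)$, where $j=\lfloor nI(\tth_n)-x_i\rfloor\ge0$. Then
\[
mI(\tth_n)\le(j+1)(1+x_i),\qquad mG(\tth_n)\le\frac{j+1}{1-p}.
\]
Let $\lambda=V\sqrt{2/(vm)}$. By \eqref{eq:taylor}, $|y_{\tth_n}|\le\lambda\sqrt{(j+1)(1+x_i)}$. In
the regular case Lemma~\ref{lem:gap}(b) also gives
\[
|w|^2\le\frac{2V(j+1)}{(1-p)m}\bigg(1+\frac1\zeta\sqrt{\frac{2(j+1)(1+x_i)}{vm}}\bigg).
\]
Since $2V/m\le\lambda^2$, in all cases
\begin{equation}\label{eq:box}
|s|\le\lambda(j+1)\sqrt{1+x_i},\qquad |w|\le\lambda(j+1)\sqrt{\omega_i}.
\end{equation}

\paragraph{Covering} Let $a=\sqrt{v/(2Kqm)}$, so that $\lambda/a=2V\sqrt{Kq}/v\ge1$. As $\omega_i\ge1$,
the region \eqref{eq:box} is covered by at most
$(3\lambda/a)^K(j+1)^K(1+x_i)^{1/2}\omega_i^{(K-1)/2}$ cubes of side $a$. In each cube that meets
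$\nabla\psi(U)$, fix a point $y_h$ with $h\in U$. If $y_{\tth_n}$ lies in this cube, then
\eqref{eq:taylor} gives $|h-\tth_n|\le a\sqrt K/v\le\rho$ and $n\cB(\tth_n,h)\le2mKa^2/v\le1$. By
Lemma~\ref{lem:proj}, $\Lambda_n(h)\ge x_i+j-1$.

\paragraph{Maximal inequality} Under $\bP_0$, $e^{\Lambda_n(h)}$ is a non-negative martingale of mean
one. By Ville's inequality and a union bound,
\begin{equation}\label{eq:ij}
\bP_0\{\text{some crossing has type }(i,j)\}\le
\Big(\frac{6V\sqrt{Kq}}v\Big)^K(j+1)^Ke^{1-j}\,(1+x_i)^{1/2}\omega_i^{(K-1)/2}e^{-x_i}.
\end{equation}
It remains to sum, using $\sum_{j\geq0}(j+1)^Ke^{-j}\le e^2\int_0^\infty u^Ke^{-u}du=e^2K!$. \qed

\section{The two-sided estimate: proof of Theorem~\ref{thm:main}}\label{sec:proof2}

Section~\ref{sub:good} shows that only the parameters with $\cK\asymp I$ matter.
Section~\ref{sub:upper} proves the upper bound. Sections~\ref{sub:first} and~\ref{sub:second} prove
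the lower bound. Constants may change from line to line, and depend only on the quantities listed
in the theorem.

\subsection{Reduction to the dominant parameters}\label{sub:good}

For $\eta>0$ and $\theta\in U\setminus\{0\}$, let $\bar\cK=\max\{\cK,\eta|\theta|^2\}$ and
$\bar N=\sn(\bar\cK)$. Thus $\bar N\le N$ wherever $\cK>0$. Put
\[
\cG=\{\theta\in U\setminus\{0\}:\cK(\theta)\ge\eta|\theta|^2\},\qquad
J_\cG=\int_\cG N^{K/2}e^{-NI},\qquad
\bar J=\int_{U\cap\{|\theta|\ge r_\epsilon/2\}}\bar N^{K/2}e^{-\bar NI}.
\]

\begin{lemma}\label{lem:good}
If $\eta$ is below a small constant, then $J\le CJ_\cG$ and $\bar J\le CJ_\cG$.
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\eta$. For $j\ge0$ with $r_j=2^jr_\epsilon\le R$, let
$z_j=r_j^2\sn(r_j^2)$, and let $\theta_j$ be given by the thickness property at $r_j$. By
Lemma~\ref{lem:reg}, for small $c$ the set $U_j=U\cap B(\theta_j,cr_j)$ has volume $\asymp r_j^K$, and
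$\cK\asymp|\theta|^2\asymp r_j^2$ on it. So each point lies in boundedly many $U_j$, and
$U_j\subset\cG$ for small $\eta$. On $U_j$ we have $N\ge1/\cK\ge cr_j^{-2}$, and $NI\le C_*z_j$ by
\eqref{eq:n}. Therefore
\[
J_\cG\ge c\sum_je^{-C_*z_j}.
\]

The annuli $\{r_j/2\le|\theta|\le2r_j\}$ cover $U\cap\{|\theta|\ge r_\epsilon/2\}$. Let
$\theta\in U\setminus\cG$ lie in the $j$th one. Then $\bar\cK\le4\eta r_j^2$, so \eqref{eq:n} gives
$\bar NI\ge c\eta^{-1/2}z_j\ge2C_*z_j$ for small $\eta$. For every $n\ge\bar N$,
\[
n^{K/2}e^{-nI}\le CI^{-K/2}e^{-nI/2}\le Cr_j^{-K}e^{-C_*z_j}.
\]
Hence the complement of $\cG$ contributes at most $C\sum_je^{-C_*z_j}$ to $J$ and to $\bar J$. On
$\cG$, we have $\bar N=N$.
\end{proof}

Fix such an $\eta$. Then $\sqrt{\bar\cK}$ is Lipschitz, $\bar\cK\asymp I\asymp|\theta|^2$, and
$\bar N|\theta|^2\ge c$.

\subsection{Change of measure and upper bound}\label{sub:upper}

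Suppose that a crossing occurs at time $n$, and write $\vartheta=\tth_n$. Then
$|\vartheta|\ge r_\epsilon$, $n\ge N(\vartheta)\ge\bar N(\vartheta)$ and $n|\vartheta|^2\ge2/V$.
Consider
\[
\mathcal V=U\cap B\Big(\vartheta,\frac{\rho}{VR\,n|\vartheta|}\Big).
\]
The radius is at most $\min\{\rho,|\vartheta|\}/2$. The volume is at least $c(n|\vartheta|)^{-K}$ by
Lemma~\ref{lem:reg}(b). For $\theta\in\mathcal V$ we have $|\theta|\asymp|\vartheta|$ and
$|\theta|\ge r_\epsilon/2$, and by \eqref{eq:n},
\[
\bar N(\theta)\le n\big(1+C|\theta-\vartheta|/|\theta|\big)\le n+C|\theta|^{-2}.
\]
Moreover $|S_n-ny_\theta-Z_n|\le C/|\theta|$. So \eqref{eq:id} and Lemma~\ref{lem:proj} give
\[
\Lambda_n(\theta)=nI(\theta)+\ip\theta{S_n-ny_\theta}\ge nI(\theta)+\rho|Z_n|/2-C.
\]
Writing $\bar N$ and $I$ for their values at $\theta$, these three bounds combine into
\[
\Lambda_n(\theta)\ge\bar NI+c_1\Delta_n(\theta)-C_1,\qquad\text{where}\quad
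\Delta_n(\theta)=|\theta|^2|n-\bar N|+|\theta|\,|S_n-ny_\theta| .
\]
For integers $k\ge1$, define
\[
E_{\theta,k}=\{\exists n':\ \Delta_{n'}(\theta)\le k,\ \Lambda_{n'}(\theta)\ge\bar NI+c_1(k-1)-C_1\}.
\]
For each $\theta\in\mathcal V$ this event occurs with $k=\lfloor\Delta_n(\theta)\rfloor+1$, and then
$n\le\bar N+k|\theta|^{-2}\le Ck\bar N$. Integrating over $\mathcal V$, we obtain the pathwise bound
\begin{equation}\label{eq:count}
\mathbf 1\{\text{a crossing occurs}\}\le C\int_{U\cap\{|\theta|\ge r_\epsilon/2\}}\sum_{k\ge1}
(k\bar N|\theta|)^K\,\mathbf 1_{E_{\theta,k}}\,d\theta .
\end{equation}

A change of measure at the first time $n'$ that realizes $E_{\theta,k}$ gives
\[
\bP_0(E_{\theta,k})\le Ce^{-\bar NI-c_1k}\,\bP_\theta\{\exists n':\Delta_{n'}(\theta)\le k\}.
\]
Let $m=\lceil\bar N+k|\theta|^{-2}\rceil$. If $\Delta_{n'}(\theta)\le k$, then
$0\le m-n'\le Ck|\theta|^{-2}$. We apply the strong Markov property at the first such $n'$, then
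Chebyshev's inequality, then Lemma~\ref{lem:local}:
\[
\bP_\theta\{\exists n':\Delta_{n'}(\theta)\le k\}\le2\,\bP_\theta\{|S_m-my_\theta|\le Ck/|\theta|\}
\le Ck^K(\bar N|\theta|^2)^{-K/2}.
\]
Taking expectations in \eqref{eq:count} and using Lemma~\ref{lem:good} yields
$\tP_\infty\le C\bar J\sum_kk^{2K}e^{-c_1k}\le CJ$.

\subsection{Localized crossings}\label{sub:first}

Choose a large constant $A_1$, and then a much larger constant $A_2$. For $\theta\in\cG$ let
\[
n_\theta=\Big\lceil N(\theta)+\frac{A_2}{\cK(\theta)}\Big\rceil,\qquad
\beta_\theta=n_\theta|\theta|^2,\qquad
E_\theta=\Big\{\frac{S_{n_\theta}}{n_\theta}\in\nabla\psi(\mathring U),\
|S_{n_\theta}-n_\theta y_\theta|\le\frac{A_1}{|\theta|}\Big\}.
\]
Note that $\beta_\theta\ge2A_2/V$. Write $n=n_\theta$. We check three facts.

\emph{The event $E_\theta$ implies a crossing.} On $E_\theta$ we have
$|\hat\theta_n-\theta|\le A_1/(vn|\theta|)$. By Lemma~\ref{lem:reg}(a), with $C$ independent of $A_2$,
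\[
n\cK(\hat\theta_n)\ge n\cK(\theta)-CA_1\ge b(N(\theta))+A_2-CA_1\ge b(n).
\]

\emph{Its probability is known up to constants.} Apply Lemma~\ref{lem:reg}(b) with
$r=A_1/(n|\theta|)$, which is at most $R$ for large $A_2$. It shows that $E_\theta$ contains an event
$\{S_n-ny_\theta\in B(z,a)\}$ with $a=cA_1/|\theta|$ and $|z|+a\le A_1/|\theta|$. We have $a\ge a_0$ by
the choice of $A_1$, and $A_1/|\theta|\le\sqrt n$ by the choice of $A_2$. So Lemma~\ref{lem:local}
applies in both directions. From now on $A_1,A_2$ are fixed. Then $n\asymp N(\theta)$, and
$\Lambda_n(\theta)=N(\theta)I(\theta)+O(1)$ on $E_\theta$. Hence
\begin{equation}\label{eq:first}
\bP_\theta(E_\theta)\asymp\beta_\theta^{-K/2},\qquad
\bP_0(E_\theta)\asymp\beta_\theta^{-K/2}e^{-N(\theta)I(\theta)}.
\end{equation}

\emph{The crossing occurs by time $t$.} Since $\cK\ge\eta r_\epsilon^2$ on $\cG$, we have
$n\le C\sn(r_\epsilon^2)$. When $tr_\epsilon^2\geq b(t)$, \eqref{eq:n} gives
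$t=\sn(b(t)/t)\ge\sqrt{tr_\epsilon^2/b(t)}\,\sn(r_\epsilon^2)$. So $n\le t$ under the condition of the
theorem.

\smallskip
Let $W=\int_\cG(n_\theta|\theta|)^K\mathbf 1_{E_\theta}\,d\theta$. These facts give
$P_t\ge\bP_0\{W>0\}$ and $\bE_0W\asymp J_\cG\asymp J$.

\subsection{Second moment}\label{sub:second}

\begin{lemma}\label{lem:second}
For $\theta\in\cG$, let $\cG_\theta=\{\theta'\in\cG:\cK(\theta')\ge\cK(\theta)\}$. Then
\[
\int_{\cG_\theta}(n_{\theta'}|\theta'|)^K\,\bP_\theta(E_\theta\cap E_{\theta'})\,d\theta'
\le C\beta_\theta^{-K/2}(1+J).
\]
\end{lemma}
\begin{proof}
Write $n=n_\theta$ and $m=n_{\theta'}$. For $\theta'\in\cG_\theta$ we have $m\le n$ and
$|\theta'|\ge c|\theta|$, and \eqref{eq:n} gives $m\le Cn|\theta|/|\theta'|$. Fix $A_3\ge2$ so that
$|\theta'|>A_3|\theta|$ implies $m\le n/2$.

\smallskip\noindent\textbf{Comparable scales: $|\theta'|\le A_3|\theta|$.} Here
$|\theta'|\asymp|\theta|$ and $m\asymp n$. By Lemma~\ref{lem:local},
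$\bP_\theta(E_{\theta'})\le C\beta_\theta^{-K/2}$. Let $u=n|\theta||\theta-\theta'|$. By \eqref{eq:n}
and Lemma~\ref{lem:reg}(a),
\[
n-m\le1+n\big(1-\cK(\theta)/\cK(\theta')\big)\le C(1+u)|\theta|^{-2}.
\]
The increment $Y=S_n-S_m-(n-m)y_\theta$ is independent of $E_{\theta'}$. On $E_\theta\cap E_{\theta'}$
it lies within $C/|\theta|$ of $m(y_\theta-y_{\theta'})$. Thus $|\theta|\ip{\be'}Y\ge cu-C$, where
$\be'$ is the unit vector along $y_\theta-y_{\theta'}$. The Hessian of $\psi$ is bounded near $U$, so
for all small $\lambda>0$,
\[
\bE_\theta\,e^{\lambda|\theta|\ip{\be'}Y}\le e^{C\lambda^2|\theta|^2(n-m)}\le e^{C\lambda^2(1+u)}.
\]
With $\lambda$ a small constant, Markov's inequality gives
$\bP_\theta(E_\theta\cap E_{\theta'})\le C\beta_\theta^{-K/2}e^{-cu}$. Finally,
$\int_{\R^K}(n|\theta|)^Ke^{-cu}\,d\theta'\le C$.

\smallskip\noindent\textbf{Separated scales: $|\theta'|>A_3|\theta|$.} Here $n-m\ge n/2$. By
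Lemma~\ref{lem:local}, the $\bP_\theta$-probability of $E_\theta$ given $X_1,\dots,X_m$ is at most
$C\beta_\theta^{-K/2}$. Since $|\theta'-\theta|\le2|\theta'|$, \eqref{eq:id} shows that
$\Lambda_m(\theta')-\Lambda_m(\theta)\ge m\cB(\theta',\theta)-C$ on $E_{\theta'}$. With
\eqref{eq:first}, we get $\bP_\theta(E_{\theta'})\le C\beta_{\theta'}^{-K/2}e^{-m\cB(\theta',\theta)}$.
It remains to show that
\[
\int_{\cG_\theta\cap\{|\theta'|>A_3|\theta|\}}m^{K/2}e^{-m\cB(\theta',\theta)}\,d\theta'\le C(1+J).
\]
Where $m|\theta||\theta'|\le1$, use
$\cB(\theta',\theta)=I(\theta')-\ell_\theta(y_{\theta'})\ge I(\theta')-V|\theta||\theta'|$. This part
contributes at most $CJ$. Elsewhere $\beta_{\theta'}>|\theta'|/|\theta|$. Since
$\cB(\theta',\theta)\ge v|\theta'|^2/8$, the integrand there is at most
\[
|\theta'|^{-K}\beta_{\theta'}^{K/2}e^{-v\beta_{\theta'}/8}\le C|\theta'|^{-K}e^{-v|\theta'|/(16|\theta|)}.
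\]
The integral of the right side over $\{|\theta'|>|\theta|\}$ is a constant.
\end{proof}

For $\theta'\in\cG_\theta$, the event $E_\theta\cap E_{\theta'}$ depends only on the first $n_\theta$
observations. Hence
$\bP_0(E_\theta\cap E_{\theta'})\le Ce^{-N(\theta)I(\theta)}\bP_\theta(E_\theta\cap E_{\theta'})$. By
symmetry and Lemma~\ref{lem:second},
\[
\bE_0W^2\le C(1+J)\int_\cG(n_\theta|\theta|)^K\beta_\theta^{-K/2}e^{-NI}\,d\theta\le CJ(1+J).
\]
The Cauchy--Schwarz inequality gives $P_t\ge(\bE_0W)^2/\bE_0W^2\ge cJ/(1+J)$. This proves
Theorem~\ref{thm:main}. \qed

\section{Fine-tuned estimates for logarithmic boundaries}\label{sec:tuning}

\subsection{Proof of Corollary~\ref{cor:fixed}}

Constants may here depend on $\epsilon$ and $\xi$. Lemma~\ref{lem:gap}(a) says that
$\sqrt I\ge\sqrt\cK+d$ where $\cK>0$. So $I/\cK\to\infty$ as $\cK\to0$, the minimum $\kappa$ is
attained, and it obeys the stated bound. Near a minimizer $I/\cK$ is Lipschitz. By
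Lemma~\ref{lem:reg}(b), the integral $\int e^{-xI/\cK}$ therefore lies between $cx^{-K}e^{-\kappa x}$
and $Ce^{-\kappa x}$.

Take $\eta$ so small that Lemma~\ref{lem:good} holds and $I/\cK\ge\kappa+1$ outside $\cG$. The
complement of $\cG$ is then negligible in this integral. On $\cG$ we have $\cK\asymp1$. Since
$b(\log t)\asymp\log t$, \eqref{eq:n} gives $N\asymp\log t\asymp x$. For both boundaries it follows
that $b(N)=x+O(1)$, and so $NI=b(N)I/\cK=xI/\cK+O(1)$. Thus $J\asymp J_\cG\asymp x^{K/2}\int e^{-xI/\cK}$,
which tends to $0$. Theorem~\ref{thm:main} concludes. \qed

\subsection{Proof of Corollary~\ref{cor:uniform}}\label{sub:uniform}

Constants are now independent of $\epsilon$, $t$ and $x$.

\paragraph{Uniform thickness} Since $\mu$ is Lipschitz near $0$, we have $r_\epsilon\ge c\epsilon$. For
$0<s\le s_0$, let $\theta(s)$ be the parameter with $y_{\theta(s)}=-s\be$. By Lemma~\ref{lem:gap}(c),
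$\cK(\theta(s))\ge cs^2$ for $C\epsilon\le s\le s_0$. Hence $r_\epsilon\asymp\epsilon$. Given
$r\in[r_\epsilon,R]$, the point $\theta(\min\{C'r,s_0\})$, with $C'$ a large constant, shows that a
fixed $\gamma$ is a thickness constant for all $\epsilon\le\epsilon_0$.

\paragraph{Upper bounds} Apply Theorem~\ref{thm:explicit} with $p=1/2$. By Remark~\ref{rem:omega},
$\omega_i\le C$. Let $n_i\in T_i$ attain $x_i$, and put $b_i=b(n_i)\geq1$. Since $n_i\ge b_i/D\ge cb_i$,
the $i$th term is at most
\begin{equation}\label{eq:term}
C\sqrt{b_i}\,\exp\big(-(1+c\epsilon)b_i-c\epsilon\sqrt{n_ib_i}\big).
\end{equation}
For (a), note that $\sum_{i:2^i\ge cx}e^{-c\epsilon\sqrt{2^ix}}\le C\log(2+1/(\epsilon x))$.

For (b), the terms with $n_i\epsilon^2>e^{L/2}$ sum to at most $C\exp(-ce^{L/4})\le Ce^{-3L}$, which is
negligible. For the other terms let $u_i=n_i\epsilon^2L$ and $l_i=\log(t/n_i)=L+\log(L/u_i)$. Then
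\[
L/2\le l_i\le2L\big(1+\log_+(1/u_i)\big),\qquad b_i\asymp l_i,\qquad
e^{-b_i}=\frac{u_i\,l_i^{-\xi}}{t\epsilon^2L}.
\]
So \eqref{eq:term} is at most
\begin{equation}\label{eq:termb}
C\,\frac{L^{-1/2-\xi}}{t\epsilon^2}\,e^{-c\epsilon L}\cdot
u_i\big(1+\log_+(1/u_i)\big)^{|1/2-\xi|}e^{-c\sqrt{u_i}} .
\end{equation}
Since $u_i\asymp2^i\epsilon^2L$, the factors after the dot have a bounded sum.

\paragraph{Lower bounds} Let $x$ be large and $\min\{\epsilon x,s_0/2\}\le u\le s_0/2$. Consider the tube
\[
\mathcal T_u=\{\theta\in U:\ y_\theta=-s\be+w,\ u\le s<2u,\ |w|\le u/\sqrt x\}.
\]
Its volume is $\asymp u^Kx^{-(K-1)/2}$. On it, Lemma~\ref{lem:gap}(c) gives
$G\le Cu^2(1/x+\epsilon)$, so $\cK\asymp u^2$. Suppose that $b(x/u^2)\asymp x$. Then \eqref{eq:n} gives
$N\asymp x/u^2$, and $NI=b(N)+NG\le b(N)+C(1+\epsilon x)$. Therefore
\begin{equation}\label{eq:tube}
\int_{\mathcal T_u}N^{K/2}e^{-NI}\,d\theta\ge c\sqrt x\,e^{-C\epsilon x}\inf_{\mathcal T_u}e^{-b(N)}.
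\end{equation}
For (a), sum \eqref{eq:tube} over $u=2^j\min\{\epsilon x,s_0/2\}\le s_0/2$, $j\ge0$. These tubes are
disjoint, and their number is $\asymp\log(2+1/(\epsilon x))$.

For (b), take $x=L$ and $u=\min\{\epsilon L,s_0/2\}\in[\epsilon,\epsilon L]$. Then
$e^L/L\le tu^2/L\le Le^L$, so $b(L/u^2)\asymp L$. On the tube,
$e^{-b(N)}\asymp(N/t)L^{-\xi}\ge cL^{-1-\xi}/(t\epsilon^2)$. In both cases Theorem~\ref{thm:main}
concludes. \qed

\begin{remark}[Regularity is needed]\label{rem:critical}
Let $\nu_0$ be uniform on $\{\frac12,\pm1,\dots,\pm2K\}$, and let $(\be_k)$ be the canonical basis. Put
$F(\frac12)=0$, $F(\pm k)=\be_k$ and $F(\pm(K+k))=-\be_k$ for $1\le k\le K$. Then
$\mu(\theta)=(2+8\sum_k\cosh\theta_k)^{-1}$. Take $\theta^\star=0$, $U=B(0,1)$ and $\cM=\R^K$. For small
$\epsilon$ we have $B(0,c\sqrt\epsilon)\subset H\subset B(0,C\sqrt\epsilon)$. Hence
$r_\epsilon\asymp\sqrt\epsilon$ and $G\le C\sqrt\epsilon\,|\theta|$. The proof above then applies with
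$\sqrt\epsilon$ in place of $\epsilon$, with $\omega_i=1+x_i$, and with tubes of width $u$. Both
bounds in (b), written for $\sqrt\epsilon$, are multiplied by $L^{(K-1)/2}$. The power $K/2-1-\xi$ is
thus exact in this example.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:constant}}

After a linear change of coordinates, $\nabla^2\psi(0)$ is the identity and
$\nabla\mu(0)=\sigma\be$. Let $Q$ be the claimed equivalent, and put
\[
\delta=\epsilon/\sigma,\qquad s_*=\delta L\to0,\qquad n_*=L/s_*^2,\qquad N_s=2L/s^2 .
\]
Define
\[
g(s)=\sqrt{\frac{N_s}{2\pi}}\;\frac{N_s}{t}\,L^{-\xi}e^{-N_s\delta s},\qquad
M_n=\int_0^{s_0}g(s)\,e^{\Lambda_n(\theta(s))}\,ds .
\]
Substitution gives $g(zs_*)=(Q/s_*)\,g_0(z)$, where $g_0(z)=4z^{-3}e^{-2/z}$ is a bounded probability
density on $(0,\infty)$. So $M_n$ is a non-negative $\bP_0$-martingale of mean at most $Q$.

\paragraph{The mixture near the boundary} Fix $A\geq1$. Call time $n$ \emph{$A$-typical} if, with
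$y=y_{\tth_n}=-s\be+w$,
\[
n_*/A\le n\le An_*,\qquad|nI(\tth_n)-b(n)|\le A,\qquad n|w|^2\le A,\qquad s>0 .
\]
The estimates in this paragraph are uniform over such times. The first condition gives $n\le t$,
$b(n)\sim L$ and $e^{-b(n)}\sim(n/t)L^{-\xi}$. The next two then give $\tth_n\to0$, so that
$\tth_n=\hat\theta_n$, and $ns^2/2\sim L$. Thus $n\sim N_s$, $|s|\asymp s_*$ and $n\delta^2\to0$.

We claim that
\begin{equation}\label{eq:G}
nG(\hat\theta_n)=n\delta s+n|w|^2/2+o(1).
\end{equation}
Any $h\in H$ with $\ell_h(y)\ge0$ has $|h|=O(s)$ and $-\ip\be h\le\delta+C|h|^2$. Hence
$\ell_h(y)\le\delta s+|w||h|-(1-o(1))|h|^2/2$, which gives the upper bound. For the lower bound, take
$h=w-\big(\delta-C'(\delta^2+|w|^2)\big)\be$, which lies in $H$ when the constant $C'$ is large.

Now put $s'=s+u/\sqrt n$. For bounded $u$ we have
$n\cB(\hat\theta_n,\theta(s'))=(n|w|^2+u^2)/2+o(1)$. Also $g(s')/g(s)\to1$, because
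$s_*\sqrt n\to\infty$. For all $s'\in(0,s_0]$, the first quantity is at least $cu^2$ and the second is
bounded. Lemma~\ref{lem:proj} with $Z_n=0$, dominated convergence and \eqref{eq:G} yield
\begin{equation}\label{eq:Mn}
M_n\sim e^{nI(\hat\theta_n)}\,g(s)\sqrt{2\pi/n}\;e^{-n|w|^2/2}\sim e^{n\cK(\hat\theta_n)-b(n)}.
\end{equation}

\paragraph{Upper bound} By \eqref{eq:Mn} and Ville's inequality, a crossing at an $A$-typical time has
probability at most $(1+o(1))Q$. Given $A'\geq1$, consider a crossing of type $(i,j)$, for $p=1/2$,
with $j\le A'$ and $1/A'\le2^i/n_*\le A'$. We have $b(n)\le nI(\tth_n)\le x_i+j+1\le b(n)+O(1)$, and
$n|w|^2=O(1)$ by \eqref{eq:box}. So the first three conditions hold for some $A$ depending on $A'$.
If $s$ were negative, then $|w|=o(|s|)$ would give $\mu(\tth_n)>\mu^\star$ and $\cK(\tth_n)=0$, which
is impossible. The crossing is therefore $A$-typical.

By \eqref{eq:ij} and \eqref{eq:termb}, all other types together have probability at most
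$(\iota(A')+o(1))Q$, where $\iota(A')\to0$ as $A'\to\infty$. Hence $\limsup\tP_t/Q\le1$.

\paragraph{Lower bound} Let $\tau$ be the first $A$-typical time with
$0\le n\cK(\hat\theta_n)-b(n)\le1/A$. By a change of measure and \eqref{eq:Mn},
\begin{equation}\label{eq:wald}
\int_0^{s_0}g(s)\,\bP_{\theta(s)}\{\tau<\infty\}\,ds=\bE_0[M_\tau;\,\tau<\infty]\le(1+o(1))\,e^{1/A}P_t .
\end{equation}
Fix $z,A'>0$ and let $s=zs_*$. We use Kolmogorov's inequality and the exponential moments of $F(X)$.
With $\bP_{\theta(s)}$-probability at least $1-C/A'^2-o(1)$,
\[
|S_n+ns\be|\le A'\sqrt{N_s}\quad\text{and}\quad|F(X_n)|\le C\log N_s\qquad\text{for all }n\le2N_s .
\]
On this event, for $N_s/2\le n\le2N_s$, we have $S_n/n=-s\be+O(n^{-1/2})$. Lemma~\ref{lem:gap}(c) gives
$nG(\hat\theta_n)=O(1)$, so $n\cK(\hat\theta_n)\sim Ln/N_s$, while $b(n)\sim L$. Thus
$n\cK(\hat\theta_n)-b(n)$ passes from negative to positive values on this range. By
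Lemma~\ref{lem:reg}(a) and admissibility of $b$, its increments are $O(s\log N_s)$. This tends to $0$
because $\epsilon L\log L\to0$.

It follows that $\tau<\infty$ on this event, once $A$ is large in terms of $z$ and $A'$. So
$\liminf\bP_{\theta(zs_*)}\{\tau<\infty\}$ tends to $1$ as $A\to\infty$, for each $z$. Divide
\eqref{eq:wald} by $Q$ and apply Fatou's lemma, first in $(t,\epsilon)$ and then in $A$. We obtain
$\liminf P_t/Q\ge\int g_0=1$. \qed

\section*{Conclusion}

On a bounded parameter set, the crossing probability studied by \citet{M17} is given up to constants
by a single integral. It decays polynomially faster than $1/t$. At a regular parameter and for small
gaps, the dimension affects neither the power of the logarithm nor the leading constant. This term of
the regret therefore gives no reason to increase $\xi$ with $K$. For unbounded parameter sets we have
only the upper bound of Theorem~\ref{thm:explicit}, and we do not determine the exact order.

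\appendix
\section{Technical details}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\varphi_\theta$ be the characteristic function of $F(X)-y_\theta$ under $\nu_\theta$. Third
moments are bounded on the compact set $U$. So, uniformly in $\theta$,
$\varphi_\theta(u)=1-\frac12u^\top\nabla^2\psi(\theta)u+O(|u|^3)$. In particular there is $u_0>0$ with
$|\varphi_\theta(u)|\le e^{-v|u|^2/4}$ for $|u|\le u_0$. Let $k$ be a Schwartz function whose Fourier
transform is supported in $B(0,u_0)$. By Fourier inversion,
\[
n^{K/2}\,\bE_\theta\,k(S_n-ny_\theta-z)=(2\pi)^{-K}\int\hat k\Big(\frac u{\sqrt n}\Big)\,
\varphi_\theta\Big(\frac u{\sqrt n}\Big)^ne^{-i\ip uz/\sqrt n}\,du .
\]
This is bounded uniformly in $n,\theta,z$. By dominated convergence it equals
$\phi_\theta(z/\sqrt n)\int k+o(1)$ as $n\to\infty$, uniformly in $\theta$ and $z$. Here $\phi_\theta$
is the centered normal density with covariance $\nabla^2\psi(\theta)$.

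Fix a real Schwartz function $k_0$ with $k_0(0)\ne0$ and $\hat k_0$ supported in $B(0,u_0/2)$. The choice
$k=k_0^2$ shows that all balls of some fixed radius have probability at most $Cn^{-K/2}$. Covering
$B(z,a)$ by $Ca^K$ of them gives the upper bound.

Next take $k(x)=(a_1^2-|x|^2)k_0(x)^2$, with $a_1$ so large that $\int k>0$. Its Fourier transform is
supported in $B(0,u_0)$, and $k\le C\mathbf 1_{B(0,a_1)}$. Hence there is $n_0$ such that, for
$n\ge n_0$, every ball of radius $a_1$ centered in $B(0,\sqrt n)$ has probability at least $cn^{-K/2}$.
Let $a_0=\max\{1,a_1,\sqrt{n_0}\}$. If $a\ge a_0$ and $|z|+a\le\sqrt n$, then $n\ge n_0$ and $B(z,a)$
contains at least $ca^K$ disjoint balls of this kind.
\end{proof}

\end{document}
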